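# The Shortest Horizon for Detecting a Body in a Circularly Stirred Navier–Stokes Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** A body lies in a circular container. The surrounding two-dimensional fluid, of viscosity $\alpha$, is started from rest by a rotationally symmetric stirring which has bounded total impulse and acts away from the body. We ask how long the flow must be observed in order to distinguish the centred disc from another Lipschitz body of the same area. Up to time $c\alpha^{-1/3}$, the velocity tracking functional is exponentially small for every such stirring. For an impulsively rotated wall we find its exact exponential rate at times $o(\alpha^{-1/3})$. The exponent $1/3$ is optimal if a force is allowed in a fixed collar along the wall, however thin: with overwhelming probability, a random stirring makes the functional exceed a fixed power of $\alpha$ by time $C\alpha^{-1/3}$.

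**Keywords.** shape optimization; obstacle detection; observation time; shear instability; time-dependent Navier–Stokes equations.

**AMS subject classifications.** 35Q30, 35R30, 49Q10, 76E05.

## 1 Introduction

Fitting a computed flow to a prescribed velocity is a common way of designing a body or of locating a hidden one. For an unsteady flow the fit is made over a finite horizon $[0,T]$. It can only succeed if different bodies produce measurably different flows during that time.

Gao, Ma and Zhuang [9] derived the shape gradient of the tracking functional for time-dependent Navier–Stokes flow. They tested it by recovering a centred disc inside a rotating circular container, with the fluid initially at rest and $T=1$. The recovery was good for $\alpha=0.1$ and $0.01$ and poor for $\alpha=0.001$, and they asked for efficient implementations at very large Reynolds numbers.

Much has been proved since. Differentiability with respect to domains of low regularity is treated in [8], and identifiability of an immersed body in [2, 6]. For stationary flows there are log-log stability estimates [4], and the shape Hessian is known to be compact [3, 5]. The enclosure method extracts geometric information from unsteady data [12, 14]. To our knowledge, no earlier result determines how the horizon must grow with the Reynolds number $1/\alpha$. The closest mechanism to ours is that of He, Huang and Yang [11], in which an instability separates Euler and Navier–Stokes flows on the torus long before the diffusive time.

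We answer this question in the geometry of the test in [9]. We allow any rotation of the wall and any azimuthal force acting outside a centred disc that contains the body, with total impulse at most one. If $d$ is the distance from the body to the stirred region, then the tracking functional satisfies

$$J\le\exp\Big(-\frac{d^2}{2\alpha T}+C\sqrt{T/\alpha}\Big),\qquad 1\le T\le 1/\alpha .$$

Hence no algorithm can succeed with polynomially accurate velocity data before time $c\alpha^{-1/3}$. Our main result is that, when a force near the wall is allowed, time $C\alpha^{-1/3}$ suffices to distinguish the disc from any given Lipschitz body of the same area. The force printed in [9] is a gradient plus an azimuthal term of size $O(\alpha)$ that reaches the body. Our results apply to that test with this last term removed.

The construction amplifies the exponentially weak echo of the body by a thin unstable jet. The difficulty is to show that the echo of an arbitrary body excites the jet, whose unstable wavenumbers are of order $\alpha^{-1/3}$. We do so by continuing the echo to complex radii and applying a gap theorem to its monodromy.

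Several ingredients are borrowed. The Gaussian factor is the classical one for heat flow [16]. Testing with real exponentials comes from Ikehata's enclosure method. The passage from inviscid to viscous instability follows the scheme used in [1].

Section 2 contains three auxiliary lemmas and the formulation of the problem. Section 3 proves the lower bound for the horizon. Section 4 constructs the stirring that attains it.

## 2 Preliminaries and statement of the problem

### 2.1 Notations and auxiliary lemmas

We use polar coordinates $(r,\theta)$ and write $\mathbf e(\theta)=(\cos\theta,\sin\theta)$, $x^\perp=(-x_2,x_1)$ and $\nabla^\perp=(-\partial_2,\partial_1)$. A field $Y=u(r)x^\perp/r$ is called *circular*. For such a field, $\Delta Y$ is circular and $(Y\cdot\nabla)Y$ is a gradient.

On the fluid domain $\Omega$, let $H$ and $\mathcal V$ be the usual divergence-free subspaces of $L^2$ and $H^1_0$. Let $\mathbb P$ be the projection onto $H$ and $A$ the Stokes operator [15]. Spaces are complexified when necessary. The pairing $\langle v,w\rangle=\int v\cdot w$ is bilinear, a star denotes the transpose, and $\|\cdot\|$ is the $L^2$ norm. The modified Bessel functions are denoted by $I_j$ and $K_0$.

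**Lemma 2.1** ([10]). *Let $\mathcal T_\nu(\lambda)$ be holomorphic families of compact operators on a connected open set of $\lambda$, converging locally uniformly in norm to $\mathcal T(\lambda)$. Suppose $1-\mathcal T$ is invertible at some point but not at $\lambda_0$. Then, for large $\nu$, $1-\mathcal T_\nu$ fails to be invertible at some points $\lambda_\nu\to\lambda_0$.*

**Lemma 2.2.** *Let $O'\Subset O$ be bounded open sets. If $\Delta\omega=\varkappa^2\omega$ in $O$, with $|\varkappa|\ge1$ and $|\arg\varkappa|\le\pi/4$, then for every $l$*

$$\|\omega\|_{C^l(O')}\le C_l\,e^{-c|\varkappa|}\|\omega\|_{H^{-1}(O)}.$$

**Proof.** Take $\chi\in C_c^\infty(O)$ equal to one near $\overline{O'}$. Then $\chi\omega=-\frac1{2\pi}K_0(\varkappa|\cdot|)*[\Delta,\chi]\omega$. At a fixed distance from the origin, all derivatives of the kernel are $O(e^{-c|\varkappa|})$. $\square$

The next lemma is a quantitative form of the gap principle of Ostrowski and Beurling (see [13]). Its proof uses the familiar majority polynomial.

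**Lemma 2.3.** *Given $\eta>0$ and $0<\ell<2\pi$, there are $k_-\in(0,1)$ and $c,C>0$ such that the following holds for large $n$. Let $b(\beta)=\sum b_je^{ij\beta}$ be smooth, with $b_0=1$ and $|b|\le e^{cn}$. Suppose $|b|\le e^{-Cn}$ on an arc of length $\ell$. Then $|b_m|>e^{-2\eta m}$ for some integer $m\in[k_-n,n]$.*

**Proof.** Put $w=e^{-i\beta}$ and let $\Gamma$ be the closure of the complementary arc. By Runge's theorem there is a polynomial $Q$ with $Q(0)=0$, $|Q|\le\frac1{10}$ on the disc $|w|\le e^{-\eta}$, and $|1-Q|\le\frac1{10}$ on $\Gamma$. Up to a rotation, it depends only on $\eta$ and $\ell$.

Set $k_-=1/(3\deg Q)$, $\nu=\lfloor n/(2\deg Q)\rfloor$ and

$$P=\sum_{i=\nu}^{2\nu}\binom{2\nu}{i}Q^i(1-Q)^{2\nu-i}=\sum_{\nu\le m\le n}p_mw^m .$$

On the disc, $|P|\le(0.44)^\nu\le2^{-\nu}$, so $|p_m|\le2^{-\nu}e^{\eta m}$. In the same way $|1-P|\le2^{-\nu}$ on $\Gamma$. On the whole circle, $|1-P|\le e^{C'n}$. Now

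$$1=\sum_m p_mb_m+\frac1{2\pi}\int_0^{2\pi}b\,(1-P)\,d\beta .$$

The integral tends to zero if $c$ is small and $C>C'$. If the conclusion failed, the sum would tend to zero as well. $\square$

### 2.2 Statement of the detection problem

Let $D$ be the unit disc and $0<a<R\le1$. The target is $S_*=\{r\le a\}$. The admissible set $\mathcal O$ consists of the closures $S\subset\{r<R\}$ of Lipschitz Jordan domains of area $\pi a^2$. We put

$$\Omega=D\setminus S,\qquad \rho=\max_S|x|\ge a,\qquad d=R-\rho .$$

Let $\mathcal O_\ell$ be the set of $S\in\mathcal O$ that miss a closed arc of angle $\ell$ on the circle $r=\rho$. If $S\ne S_*$, the area constraint gives $\rho>a$ and $S\in\mathcal O_\ell$ for some $\ell>0$.

The state $y$ solves

$$\begin{cases}\partial_ty-\alpha\Delta y+(y\cdot\nabla)y+\nabla p=f,\quad \operatorname{div}y=0&\text{in }\Omega\times(0,T),\\ y=g(t)x^\perp\ \text{ on }\partial D,\qquad y=0\ \text{ on }\partial S,\qquad y(0)=0.\end{cases}\tag{2.1}$$

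We call $(g,f)$ a **stirring** if $f$ is circular, $f=0$ for $r<R$, and

$$\operatorname{Var}g+\int_0^T\|f\|_{L^\infty}\,dt\le1 .\tag{2.2}$$

Here $g=0$ for $t<0$, so an initial jump counts in the variation. The force may contain finitely many impulses $\delta_{t_i}f_i$, each contributing $\|f_i\|_{L^\infty}$ to (2.2). The case $R=1$ is stirring by the wall alone. Adding a gradient to $f$ changes only the pressure.

Let $y_d$ be the solution for $S_*$. It is circular and solves a linear heat equation. For general $S$, subtracting a cut-off of $y_d$ reduces (2.1) to equation (3.3) below. That equation has a unique solution in $C([0,T];H)\cap L^2(0,T;\mathcal V)$ by the two-dimensional theory [15].

We extend velocities by zero into their bodies. The cost functional of [9] is

$$J=\frac12\int_0^T\!\!\int_\Omega|y-y_d|^2\,dx\,dt .$$

We seek the size, as $\alpha\to0$, of the **detection horizon**

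$$T_N(\alpha,S)=\inf\{T\ge1:\ J\ge\alpha^N\text{ for some stirring on }[0,T]\}.$$

## 3 Energy approach

### 3.1 Upper bound for the cost functional

**Theorem 3.1.** *There is $C=C(a,d)$ such that, for every $S\in\mathcal O$, every stirring and $1\le T\le1/\alpha$,*

$$J\le\frac12\int_0^T\!\!\int_D|y-y_d|^2\le\exp\Big(-\frac{d^2}{2\alpha T}+C\sqrt{T/\alpha}\Big).$$

**Proof.** Put $\tau=\alpha T$, $E=e^{-d^2/4\tau}$ and $h=\tau d/2$. Write $y_d=r^{-3/2}u(r,t)\,x^\perp$. On $(a,1)$,

$$u_t=\alpha\Big(u_{rr}-\frac{3u}{4r^2}\Big)+\sqrt r\,f_\theta,\qquad u(a,t)=0,\quad u(1,t)=g(t).\tag{3.1}$$

The maximum principle and (2.2) give $|u|\le1$. Comparison on $(a,R)$ then gives $|u|\le\operatorname{erfc}\big((R-r)/2\sqrt{\alpha t}\big)$.

The Dirichlet semigroup of (3.1) maps $L^\infty$ to $W^{1,\infty}$ with norm at most $C(\alpha t)^{-1/2}$. The response to a unit jump of $g$ obeys the same bound, since it is a steady solution minus its evolution under the semigroup. Superposition therefore yields

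$$|y_d|\le CE\quad(r\le\rho+h),\qquad \int_0^T\|\nabla y_d\|_{L^\infty}dt\le C\sqrt{T/\alpha}.\tag{3.2}$$

Choose a radial cut-off $\chi$ with $\chi=0$ for $r\le\rho$, $\chi=1$ for $r\ge\rho+h$, and $|\nabla^l\chi|\le Ch^{-l}$. Set $Y=\chi y_d$. Since $E/h\le C$ and $T\le\sqrt{T/\alpha}$, the second bound in (3.2) also holds for $Y$.

The field $w=y-Y$ has zero initial and boundary values, and

$$\partial_tw-\alpha\Delta w+((Y+w)\cdot\nabla)w+(w\cdot\nabla)Y+\nabla p=\alpha\big(2(\nabla\chi\cdot\nabla)y_d+y_d\Delta\chi\big).\tag{3.3}$$

We test with $w$. After an integration by parts, the right side contributes at most $C\alpha Eh^{-2}\|\nabla w\|$. Thus

$$\frac d{dt}\|w\|^2+\alpha\|\nabla w\|^2\le2\|\nabla Y\|_{L^\infty}\|w\|^2+C\alpha E^2h^{-4}.$$

We apply Gronwall's inequality. Powers of $1/\alpha$ are absorbed by the exponential because $T\ge1$, and we obtain

$$\int_0^T\|w\|_{H^1}^2\,dt\le E^2e^{C\sqrt{T/\alpha}}.\tag{3.4}$$

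Finally, $y-y_d=w-(1-\chi)y_d$, and the last term is bounded by $CE$. $\square$

For $1\le T\le c\alpha^{-1/3}$ the bound is at most $e^{-d^2/4\alpha T}$. Velocity data with any polynomial error are then compatible with both $S$ and $S_*$, once $\alpha$ is small.

For the Stokes system the Gronwall factor is absent, and the proof gives $J\le C\alpha^{-4}e^{-d^2/2\alpha T}$. Without convection, the horizon is therefore at least $c/(\alpha\log\frac1\alpha)$.

### 3.2 The impulsively rotated wall

**Theorem 3.2.** *Let $R=1$, $g=1$ for $t\ge0$, $f=0$, and $S\in\mathcal O\setminus\{S_*\}$. There are $c,C>0$, depending on $S$, such that*

$$\Big|\log J+\frac{d^2}{2\alpha T}\Big|\le C\sqrt{T/\alpha}\qquad\text{for }1\le T\le c/\alpha .$$

*In particular, $\alpha T\log J\to-d^2/2$ when $T\ge1$ and $\alpha T^3\to0$.*

**Proof.** Only the lower bound remains. A subsolution of (3.1) is

$$e^{-3\alpha t/4a^2}\Big[\operatorname{erfc}\frac{1-r}{2\sqrt{\alpha t}}-\operatorname{erfc}\frac{1+r-2a}{2\sqrt{\alpha t}}\Big].$$

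Since $\rho>a$, for small $\tau$ it gives $|y_d|\ge c\sqrt\tau E$ whenever $\rho-\tau\le r\le\rho$ and $(1-\tau)T\le t\le T$. This ring contains a part of $\partial S$ of length at least $\tau$.

The difference $z=y-y_d$ equals $-y_d$ on $\partial S$. The trace inequality therefore gives

$$cT\tau^3E^2\le\int_0^T\!\!\int_{\partial S}|z|^2\le C\sqrt J\,\|z\|_{L^2(0,T;H^1(\Omega))}.$$

Testing the equation of $y_d$ with $(1-\chi)^2y_d$ shows that

$$\int_0^T\|\nabla((1-\chi)y_d)\|^2dt\le CTh^{-2}E^2.$$

Together with (3.4), this bounds the norm of $z$ by $Ee^{C\sqrt{T/\alpha}}$. The result follows. $\square$

## 4 Instability approach

From now on $R<1$, $S\in\mathcal O_\ell$, and

$$n=\alpha^{-1/3}.$$

Let $r_0=(1+R)/2$, and fix $\eta>0$ with $R<r_0e^{-7\eta}$ and $r_0e^{7\eta}<1$. Take $k_-$ from Lemma 2.3. We use the annulus, the interval and the harmonic polynomials

$$\mathcal N=\{r_0e^{-4\eta}<r<r_0e^{-\eta}\},\qquad \mathcal I=[r_0e^{-3\eta},r_0e^{-2\eta}],\qquad P_m=(r/r_0)^me^{-im\theta}.$$

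In this section, constants $c,C$ depend only on $R$ and $\ell$. We write $X\preceq X'$ for $X\le n^CX'$. A small parameter $\varepsilon$ will be fixed at the very end, and $c,C$ do not depend on it. All statements hold for $n$ above a threshold that may depend on $S$ and $\varepsilon$.

### 4.1 An unstable ring jet

**Lemma 4.1.** *There are a real $U\in C_c^\infty(-2,2)$, with $C^2$ norm as small as we wish, and $\gamma_0>0$ with the following property. For each $k\in[k_-,1]$, Rayleigh's equation*

$$(U-s)(\varphi''-k^2\varphi)=U''\varphi\tag{4.1}$$

*has a nonzero solution in $H^1(\mathbb R)$ for some $s$ with $k\operatorname{Im}s\ge6\gamma_0$.*

**Proof.** Write (4.1) as $\varphi=-(k^2-\partial^2)^{-1}\big(U''\varphi/(U-s)\big)$. Consider first the classical triangular jet $U_0(Z)=(1-|Z|)_+$ (see [7]). For even $\varphi$ we get a linear system for $\varphi(0)$ and $\varphi(1)$. It is singular when

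$$(k-1-ks)\Big(ks-\frac{1+e^{-2k}}2\Big)=e^{-2k}.$$

For $0<k\le1$ the roots are nonreal if $2e^{-k}+k-\frac12(3+e^{-2k})>0$. This inequality holds because its left side vanishes at $k=0$ and has derivative $(1-e^{-k})^2$.

The operator in the fixed-point equation is compact on $H^1$ and small for large $|s|$. Since $H^1(\mathbb R)$ is an algebra, it depends continuously in norm on $(U,k)\in H^1\times[k_-,1]$, locally uniformly in $\operatorname{Im}s>0$. By Lemma 2.1 and the compactness of $[k_-,1]$, a close mollification of $U_0$ is unstable uniformly in $k$. Finally, multiply $U$ and $s$ by a small constant. $\square$

Put $Z=n\log(r/r_0)$. The jet is $Y_2=U(Z)x^\perp$, supported in the ring $\Sigma=\{|Z|\le2\}$. Since $\alpha n^3=1$, we can fix $U$ so that

$$\|Y_2\|_{L^\infty}+\alpha n\|\Delta Y_2\|_{L^\infty}\le\tfrac13.\tag{4.2}$$

The linearization about the jet in $\Omega$ is

$$L=-\alpha A-\mathbb PB,\qquad Bv=(Y_2\cdot\nabla)v+(v\cdot\nabla)Y_2 .$$

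We first study its counterpart in the whole plane. On the vorticity $\omega=\Delta\psi$ it acts as

$$\alpha\Delta\omega-U\partial_\theta\omega+r^{-1}\partial_r(\operatorname{curl}Y_2)\,\partial_\theta\psi .$$

Consider the angular mode $e^{ij\theta}$ with $|j|\ge2$, and put $k=j/n$. In the unknown $q=r\omega\in L^2(\mathbb R,dZ)$, the operator becomes $n(\mathcal D_j+\mathcal K_j)$, where

$$\mathcal D_j=\frac\alpha n\,r\Big(\partial_r^2+\frac1r\partial_r-\frac{j^2}{r^2}\Big)r^{-1}-ikU,$$

$$\mathcal K_jq=-\frac i2\operatorname{sgn}(j)\Big(U''+\frac2nU'\Big)\int e^{-|k||Z-Z'|+(Z'-Z)/n}q(Z')\,dZ'.$$

The first term of $\mathcal D_j$ is self-adjoint and nonpositive. Hence $\|(\lambda-\mathcal D_j)^{-1}\|\le1/\operatorname{Re}\lambda$ in the right half-plane. For bounded $k$ and large $|\lambda|$, this norm is also at most $2/|\lambda|$. Moreover $\|\mathcal K_j\|\le C/|k|$.

**Lemma 4.2.** *(i) Fix $k_0>0$, on which the constants may depend. Every interval of length $\gamma_0/2$ in $[\gamma_0,4\gamma_0]$ contains a number $\gamma=\gamma(n)$ such that*

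$$\|(\lambda-\mathcal D_j-\mathcal K_j)^{-1}\|\preceq1\qquad\text{for }\operatorname{Re}\lambda=\gamma,\ |j|\ge k_0n .$$

*(ii) For each integer $m\in[k_-n,n]$ there are numbers $\Lambda,s_m$ and a smooth divergence-free field $\tilde\phi$, supported in $\{R<r<1\}$, such that*

$$\operatorname{Re}\Lambda\ge5\gamma_0n,\qquad|\Lambda|\le Cn,\qquad c\le|s_m|\le C,\qquad\|\tilde\phi\|\preceq1,$$

$$\|(L^*-\Lambda)\tilde\phi\|\preceq e^{-6\eta m},\qquad \tilde\phi=s_m\nabla^\perp P_m+O(e^{-cn^2})\ \text{ on }\mathcal N .$$

**Proof.** (i) If $|k|$ exceeds a large constant $k_1$, a Neumann series suffices.

For $k_0\le|k|\le k_1$, the operators $\mathcal K_j$ lie in a fixed compact set of Hilbert–Schmidt operators. So $\mathcal K_j=\mathcal K'+\mathcal K''$, with $\mathcal K'$ of bounded rank and $\|\mathcal K''\|\le\gamma_0/4$. The functions

$$\mathfrak d_j(\lambda)=\det\big(1-\mathcal K'(\lambda-\mathcal D_j-\mathcal K'')^{-1}\big)$$

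are holomorphic and uniformly bounded in $\operatorname{Re}\lambda>\gamma_0/2$. They tend to one uniformly as $|\lambda|\to\infty$.

By the theorems of Montel and Hurwitz, each $\mathfrak d_j$ has at most $C$ zeros in $\operatorname{Re}\lambda\ge3\gamma_0/4$. For the same reason, in $\operatorname{Re}\lambda\ge\gamma_0$,

$$|\mathfrak d_j(\lambda)|\ge c\min\{1,\operatorname{dist}(\lambda,\text{these zeros})\}^C.$$

There are $O(n)$ zeros altogether, so some line $\operatorname{Re}\lambda=\gamma$, with $\gamma$ in the given interval, stays at distance $c/n$ from all of them. By Cramer's rule the resolvent is bounded by $C/|\mathfrak d_j|$.

(ii) It suffices to argue along sequences with $n\to\infty$ and $m/n\to k$. On a fixed test function, the first term of $\mathcal D_m$ is $O(\alpha n)$. Hence $(\lambda-\mathcal D_m)^{-1}\to(\lambda+ikU)^{-1}$ strongly. The compact operators $\mathcal K_m$ converge in norm. So $(\lambda-\mathcal D_m)^{-1}\mathcal K_m$ converges in norm, locally uniformly in $\operatorname{Re}\lambda>0$.

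The limiting eigenvalue problem is (4.1) with $\lambda=-iks$. Lemmas 2.1 and 4.1 give an eigenvalue $\lambda$ of $\mathcal D_m+\mathcal K_m$ with $\operatorname{Re}\lambda\ge5\gamma_0$ and $|\lambda|\le C$. Set $\Lambda=n\lambda$. Since $\mathcal D_m^*=\mathcal D_m$, there is a function $r\Psi$ of norm one in $L^2(dZ)$ with

$$(\lambda-\mathcal D_m)(r\Psi)=\mathcal K_m^*(r\Psi).\tag{4.3}$$

The right side equals $s^-(r/r_0)^{1+m}$ for $Z<-2$ and $s^+(r/r_0)^{1-m}$ for $Z>2$, with $|s^\pm|\le C$. Along a subsequence it converges strongly to some $\varphi$, and then $r\Psi\to\varphi/(\lambda+ikU)$. Thus $\varphi$ is a nonzero solution of (4.1). It cannot vanish on $Z<-2$, so $|s^-|\ge c$. Put $s_m=s^-/(\lambda r_0)$.

By (4.3), on the inner side of $\Sigma$ the function $\Psi e^{-im\theta}-s_mP_m$ solves $\Delta\omega=\lambda n^4\omega$. The same holds on the outer side, with the decaying harmonic function in place of $s_mP_m$. By Lemma 2.2, these differences and their derivatives are $O(e^{-cn^2})$ on fixed compact sets away from $r=r_0$.

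By transposition, $\phi^0=\nabla^\perp(\Psi e^{-im\theta})$ satisfies $(\alpha\Delta-B^*-\Lambda)\phi^0=\nabla p$, with $p$ of mode $-m$. Off $\Sigma$, (4.3) shows that $p$ is harmonic and of size at most $Cn\,e^{-m|\log(r/r_0)|}$.

Take a radial cut-off $\chi_0$, equal to one for $|\log(r/r_0)|\le6\eta$ and supported in $|\log(r/r_0)|<7\eta$. Set $\tilde\phi=\nabla^\perp(\chi_0\Psi e^{-im\theta})$. Then

$$(\alpha\Delta-B^*-\Lambda)\tilde\phi-\nabla(\chi_0p)$$

vanishes for $|\log(r/r_0)|<6\eta$ and is $\preceq e^{-6\eta m}$ elsewhere. Finally, (4.3) gives $\|\Delta(\Psi e^{-im\theta})\|\preceq1$, whence $\|\tilde\phi\|\preceq1$. $\square$

### 4.2 The adjoint state in the presence of the body

**Lemma 4.3.** *There are $\gamma\in[\gamma_0,\frac32\gamma_0]$ and $\gamma'\in[3\gamma_0,4\gamma_0]$ such that $\|(\zeta-L)^{-1}\|_{H\to\mathcal V}\preceq1$ on the lines $\operatorname{Re}\zeta=\gamma n$ and $\operatorname{Re}\zeta=\gamma'n$.*

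**Proof.** Since $L$ has compact resolvent, an a priori estimate suffices. Let $(\zeta-L)z=F$. A superscript "hi" denotes the angular modes $|j|\ge k_0n$ of the polar components.

In the collar $R<r<1$, the mode $z_j$ has radial component $-ij\psi_j/r$ and azimuthal component $\psi_j'$. The one-dimensional Sobolev inequality gives $\sup|j\psi_j|^2\le C|j|\,\|z_j\|^2$. The ring $\Sigma$ has width $O(1/n)$, so

$$\|z_r\|_{L^2(\Sigma)}\le C\sqrt{k_0}\,\|z\|+\|z^{\rm hi}\|_{L^2(\Sigma)}.$$

Also $\operatorname{Re}\langle Bz,\bar z\rangle=n\operatorname{Re}\int U'z_r\bar z_\theta$. For a small fixed $k_0$ and $\operatorname{Re}\zeta\ge\gamma_0n$, the energy identity therefore yields

$$\|z\|_{\mathcal V}\preceq\|F\|+\|z^{\rm hi}\|_{L^2(\Sigma)}.\tag{4.4}$$

We choose $\gamma$ and $\gamma'$ by Lemma 4.2(i) for this $k_0$.

Let $\mathbb P_0$ be the Leray projection of the plane, and extend $F$ by zero. Put

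$$z^0=(\zeta-\alpha\Delta)^{-1}\mathbb P_0(F-Bz),\qquad z^1=z-z^0 .$$

In the collar, $z^1$ solves the homogeneous Stokes resolvent system. Apply Lemma 2.2 to its curl, and use $\Delta z^1=\nabla^\perp\operatorname{curl}z^1$. This bounds every $C^l$ norm of $z^1$ near $r=r_0$ by $C_l\|z^1\|$. Hence, for every $l$,

$$\|z^{1,\rm hi}\|_{H^1(\Sigma)}\le C_ln^{-l}\big(\|F\|+\|z\|_{\mathcal V}\big).\tag{4.5}$$

In the plane the modes decouple:

$$(\zeta-\alpha\Delta+\mathbb P_0B)z^{0,\rm hi}=F_1:=\mathbb P_0(F^{\rm hi}-Bz^{1,\rm hi}).$$

Subtract $(\zeta-\alpha\Delta)^{-1}F_1$ from $z^{0,\rm hi}$. The subtracted field has $H^2$ norm $\preceq\|F_1\|$. The remainder solves the same equation with a source whose curl is $\preceq\|F_1\|$ in $L^2$.

Lemma 4.2(i) bounds the curl of the remainder, and hence its gradient. Its Cartesian components have zero circular means, so Poincaré's inequality on circles gives $\|z^{0,\rm hi}\|_{L^2(\Sigma)}\preceq\|F_1\|$. We insert this and (4.5) in (4.4), and take $l$ large to absorb $\|z\|_{\mathcal V}$. $\square$

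Part (ii) of the next lemma is a quantitative form of the Lyapunov–Perron argument: a solution that stays near the jet has almost no unstable component.

**Lemma 4.4.** *There is $N=N(R,\ell)$ such that, for each integer $m\in[k_-n,n]$, some $\phi\in D(A)$ with $\|A\phi\|\preceq1$ has the following properties.*

*(i) On $\mathcal N$ we have $\phi=\Phi+O(e^{-cn^2})$, where $\Phi$ is divergence-free and curl-free and*

$$\|\Phi-s_m\nabla^\perp P_m\|_{L^2(\mathcal N)}\preceq e^{-6\eta m}.$$

*(ii) Let $v$ solve $\partial_tv=Lv-\mathbb P(v\cdot\nabla)v$ on $[0,n]$, with $\|v(0)\|^2+\int_0^n\|v\|^2dt\le5\alpha^N$. Then*

$$|\langle v(0),\phi\rangle|\preceq\|v(0)\|^2+e^{-2\gamma_0n^2}.$$

**Proof.** Write $\mathcal R(\zeta)=(\zeta+\alpha A)^{-1}$. Let $\Gamma$ be the boundary of the rectangle $\gamma'n\le\operatorname{Re}\zeta\le n^4$, $|\operatorname{Im}\zeta|\le n^4$. Lemma 4.3 applies on its left side. On the other three sides, $\|B\mathcal R(\zeta)\|\le Cn^{-1/2}$. By transposition and the energy identity, $\|(\zeta-L^*)^{-1}\|_{H\to\mathcal V}\preceq1$ on $\Gamma$.

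Define the adjoint state

$$\phi(t)=\frac1{2\pi i}\oint_\Gamma e^{-\zeta t}(\zeta-L^*)^{-1}\tilde\phi\,d\zeta,\qquad\phi=\phi(0).$$

It satisfies $\partial_t\phi(t)=-L^*\phi(t)$ and $\|A\phi(t)\|\preceq e^{-\gamma'nt}$.

(i) The point $\Lambda$ lies inside $\Gamma$, at distance at least $\gamma_0n$ from it. Moreover

$$(\zeta-L^*)^{-1}\tilde\phi=\frac{\tilde\phi+(\zeta-L^*)^{-1}(L^*-\Lambda)\tilde\phi}{\zeta-\Lambda}.$$

Hence $\|\phi-\tilde\phi\|\preceq e^{-6\eta m}$.

Since $\mathcal R$ is holomorphic inside $\Gamma$, we also have

$$\phi=-\frac1{2\pi i}\oint_\Gamma\mathcal R(\zeta)\,\mathbb PB^*(\zeta-L^*)^{-1}\tilde\phi\,d\zeta .$$

The integrand solves the Stokes resolvent system with a force supported in $\Sigma$, and $|\zeta|/\alpha\ge cn^4$. By Lemma 2.2, $\operatorname{curl}\phi=O(e^{-cn^2})$ near $\overline{\mathcal N}$. We obtain $\Phi$ by subtracting from $\phi$ the Biot–Savart field of a cut-off of this vorticity.

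(ii) The energy inequality gives $\sup\|v\|^2\le Cn\alpha^N$. Let a hat denote the Laplace transform over $[0,n]$. On $\operatorname{Re}\zeta=\gamma n$,

$$\hat v=\big(1-(\zeta-L)^{-1}\mathbb PB\big)\mathcal R(\zeta)\Big[v(0)-e^{-\zeta n}v(n)-\widehat{\mathbb P(v\cdot\nabla)v}\Big].$$

The first factor has norm $\preceq1$ on $\mathcal V$. The spectral theorem and Ladyzhenskaya's inequality give

$$\|\mathcal R\|_{\mathcal V'\to\mathcal V}\le\frac1\alpha,\qquad\int\|\mathcal R(\zeta)z\|_{\mathcal V}^2\,d\operatorname{Im}\zeta\le\frac\pi\alpha\|z\|^2,\qquad\|(v\cdot\nabla)v\|_{\mathcal V'}\le C\|v\|\|v\|_{\mathcal V}.$$

By Plancherel's theorem, $X=\|e^{-\gamma nt}v\|_{L^2(0,n;\mathcal V)}$ satisfies

$$X\preceq\|v(0)\|+e^{-\gamma n^2}+X\sup\|v\|.$$

We fix $N$ large enough to absorb the last term.

Finally, $\frac d{dt}\langle v,\phi(t)\rangle=\int v\otimes v:\nabla\phi(t)$. Since $\gamma'\ge2\gamma$, integration over $[0,n]$ gives $|\langle v(0),\phi\rangle|\preceq e^{-\gamma'n^2}+X^2$. $\square$

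### 4.3 The echo of the body

Put $\kappa=\varepsilon n^2$. Let $\chi_1$ be a radial cut-off, equal to one for $r\le r_0$ and to zero near $r=1$. Define

$$W^0=\chi_1\nabla^\perp I_0(\kappa r),\qquad F=(\kappa^2-\Delta)W^0,\qquad W=(\kappa^2+A)^{-1}F .$$

The field $F$ is circular, is supported in $r_0\le r<1$, and does not depend on $S$. Both $\|F\|_{L^\infty}$ and $\|AW\|$ are at most $e^{C\kappa}$. Let $\mathcal I'$ be the middle third of $\mathcal I$.

**Lemma 4.5.** *There is an integer $m\in[k_-n,n]$ such that, with $\Phi$ from Lemma 4.4, the function*

$$G(r)=\int_0^{2\pi}\big(W\cdot(x^\perp\cdot\nabla)\Phi\big)(r\mathbf e(\theta))\,d\theta$$

*satisfies $\max_{\mathcal I'}|G|\ge e^{-C\kappa}$ and $\|G\|_{C^1(\mathcal I)}\le e^{C\kappa}$.*

**Proof.** *Step 1: choice of $m$.* Extend $W$ by zero to the plane. Then

$$\operatorname{curl}(\kappa^2-\Delta)W=\sigma+\sigma',$$

where $\sigma$ is supported on $\partial S$ and $\sigma'$ in $r_0\le r\le1$. Both have $H^{-2}$ norm at most $e^{C\kappa}$. Set

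$$b(\beta)=\langle\sigma,e^{\kappa x\cdot\mathbf e(\beta)}\rangle=\sum b_je^{ij\beta}.$$

Let $\mathcal E(v,v')=\int_D\nabla v:\nabla v'+\kappa^2v\cdot v'$. The field $W^s=W-W^0$ is $\mathcal E$-orthogonal to $\mathcal V$ and equals $-W^0$ on $S$. For $\varphi\in C_c^\infty(D)$,

$$\langle\sigma,\varphi\rangle=-\mathcal E(W^s,\nabla^\perp\varphi).$$

If $\varphi=I_0(\kappa r)$ near $S$, then $W^s+\nabla^\perp\varphi\in\mathcal V$. Therefore

$$b_0=\mathcal E(W^s,W^s)\ge\kappa^2\int_S|W^0|^2\succeq e^{2\kappa\rho}.$$

The last inequality uses an interior cone of $S$ at a point where $|x|=\rho$.

Next let $\varphi$ be $e^{\kappa x\cdot\mathbf e(\beta)}$, cut off within distance $1/\kappa$ of $S$. Write $h_S(\beta)=\max_Sx\cdot\mathbf e(\beta)$. The Cauchy–Schwarz inequality gives $|b(\beta)|\preceq b_0^{1/2}e^{\kappa h_S(\beta)}$, and so

$$|b(\beta)|\preceq b_0\,e^{-\kappa(\rho-h_S(\beta))}.\tag{4.6}$$

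Here $\rho-h_S\ge0$ everywhere, and it has a positive minimum on the arc missed by $S$. Since $\kappa/n\to\infty$, Lemma 2.3 applies to $b/b_0$. It provides $m\in[k_-n,n]$ with

$$|b_m|\ge e^{-2\eta m}b_0.\tag{4.7}$$

*Step 2: continuation to complex radii.* The stream function of $W$ has compact support. Hence $W=\nabla^\perp\mathcal G*(\sigma+\sigma')$, where $\mathcal G$ is the fundamental solution of $(\kappa^2-\Delta)\Delta$:

$$2\pi\kappa^2\mathcal G(x)=\log|x|+K_0(\kappa|x|)=\tfrac12\big(1-I_0(\kappa|x|)\big)\log(x\cdot x)+\mathcal G_1(x).$$

By their power series, $I_0(\kappa|x|)$ and $\mathcal G_1$ extend to entire functions on $\mathbb C^2$. They are bounded by $e^{C\kappa}$ on the ball of radius $3$.

For $x=r\mathbf e(\theta)$ and $x'=r'\mathbf e(\theta')$ we have

$$(x-x')\cdot(x-x')=(r-r'e^{i(\theta-\theta')})(r-r'e^{-i(\theta-\theta')}).$$

Let $r$ be complex, with $r_0e^{-4\eta}<|r|<r_0e^{-\eta}$. The product does not vanish for $x'$ near the support of $\sigma$ or of $\sigma'$. When $r$ goes once around the origin, its logarithm increases by $4\pi i$ in the first case and is unchanged in the second.

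Thus $W(r\mathbf e(\theta))$ continues holomorphically to the universal cover of this annulus. After one turn it changes by $-i\kappa^{-2}\nabla^\perp M$, where

$$M=I_0(\kappa|\cdot|)*\sigma=\frac1{2\pi}\int_0^{2\pi}e^{-\kappa x\cdot\mathbf e(\beta)}b(\beta)\,d\beta=\sum_j(-1)^jb_jI_j(\kappa r)e^{ij\theta}.$$

The Cartesian components of $(x^\perp\cdot\nabla)\Phi$ are harmonic and have zero circular means. They are therefore Laurent series in $r$, with no logarithmic term, and are single-valued.

It follows that $G$ continues to the cover. It is bounded by $e^{C\kappa}$ on fixed compact subsets, which gives the $C^1$ bound. For $r\in\mathcal I$,

$$G(re^{2\pi i})-G(r)=-\frac i{\kappa^2}\int_0^{2\pi}\nabla^\perp M\cdot(x^\perp\cdot\nabla)\Phi\,d\theta .\tag{4.8}$$

*Step 3: the jump is large.* If we replace $\Phi$ by $s_m\nabla^\perp P_m$, the integral in (4.8) has modulus

$$2\pi|s_mb_m|\,m(m-1)\frac\kappa r\Big(\frac r{r_0}\Big)^mI_{m-1}(\kappa r).$$

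Here we used $I_m'(t)+\frac mtI_m(t)=I_{m-1}(t)$.

Recall that $I_j(t)\sim(2\pi t)^{-1/2}e^{t-j^2/2t}$ as $t\to\infty$ with $j^2/t$ bounded. Since $m^2/\kappa\le1/\varepsilon$, (4.7) shows that the modulus above is $\succeq e^{-5\eta m}e^{\kappa r}b_0$.

By (4.6), $|\nabla M|\preceq e^{\kappa r}b_0$ on the circle of radius $r$. By Lemma 4.4(i) and interior estimates for harmonic functions, the replacement changes the integral by $\preceq e^{-6\eta m}e^{\kappa r}b_0$. This error is negligible, so the jump (4.8) has modulus at least one.

Fix $r\in\mathcal I'$. Then $|G|\ge\frac12$ at $r$ or at $re^{2\pi i}$. In the first case we are done. In the second, apply the two-constants theorem in a fixed rectangle of the $\log r$ plane, slit along $\log\mathcal I'$. It gives

$$\tfrac12\le\big(\max_{\mathcal I'}|G|\big)^ce^{C\kappa}.\qquad\square$$

### 4.4 A stirring that detects the body

Let $(e_l)_{l\ge1}$ be the sine basis of $L^2(\mathcal I)$. Let $\chi_2$ be a smooth cut-off, supported inside $\mathcal I$ and equal to one on $\mathcal I'$. Take independent random variables $\xi_l$, uniform on $[-1,1]$, and put

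$$Y_1=\Theta(r)x^\perp,\qquad\Theta=c_1\chi_2\sum_{l\ge1}l^{-4}\xi_le_l .$$

We fix $c_1>0$ so that $\|Y_1\|_{C^2}\le\frac1{10}$ always. Set

$$\mu=e^{-\gamma_0n^2},\qquad t_1=\gamma_0\varepsilon^{-2}n,\qquad t_2=t_1+\sqrt\mu,\qquad T=t_2+n .$$

Note that $e^{-\alpha\kappa^2t_1}=\mu$. The wall stays at rest, and the force acts in three stages.

1. On $[0,t_1)$, apply the weak force $f_0=\alpha\mu e^{\alpha\kappa^2(t-t_1)}F$, which produces the echo.
2. On $[t_1,t_2)$, switch on the flow $Y_1$, which scatters the echo.
3. On $[t_2,T]$, replace $Y_1$ by the jet $Y_2$, which amplifies it.

Precisely, we take

$$f=\mathbf 1_{t<t_1}f_0+(\partial_t-\alpha\Delta)Y,\qquad Y=\mathbf 1_{t_1\le t<t_2}Y_1+\mathbf 1_{t\ge t_2}Y_2 .$$

The first stage has impulse at most $\mu e^{C\kappa}$. By (4.2), condition (2.2) therefore holds for small $\varepsilon$. We can now state the main result.

**Theorem 4.1.** *Let $a<R<1$ and $0<\ell<2\pi$. There are $\varepsilon,N,C_*,c>0$, depending only on $R$ and $\ell$, with the following property. For small $\alpha$, the construction above defines a random stirring which does not depend on the body and has horizon $T\le C_*\alpha^{-1/3}$. For every $S\in\mathcal O_\ell$ there is $\alpha_0>0$ such that*

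$$\operatorname{Prob}\big(J\ge\alpha^N\big)\ge1-\exp(-c\alpha^{-2/3})\qquad\text{for }0<\alpha<\alpha_0 .$$

**Proof.** Take $m$ from Lemma 4.5, and $N,\phi$ from Lemma 4.4. None of these is random. The field $v=y-Y$ is continuous in $H$ and solves

$$\partial_tv+\alpha Av+\mathbb P\big[(Y\cdot\nabla)v+(v\cdot\nabla)Y+(v\cdot\nabla)v\big]=\mathbf 1_{t<t_1}f_0,\qquad v(0)=0 .$$

*First stage.* The field $\mu e^{\alpha\kappa^2(t-t_1)}W$ solves the Stokes system with force $f_0$ and initial value $\mu^2W$. Its convection term is at most $e^{C\kappa}\mu^2$ in $\mathcal V'$. For small $\varepsilon$, its $\mathcal V$ norm is $o(\alpha)$. The energy estimate for its difference from $v$ gives

$$\|v(t_1)-\mu W\|\le e^{C\kappa}\mu^2.$$

*Second stage.* Write $B_1z=(Y_1\cdot\nabla)z+(z\cdot\nabla)Y_1$. The constant field $\mu W$ solves the equation up to two errors. One is $\mu(\alpha AW+\mathbb PB_1W)$, of size at most $e^{C\kappa}\mu$ in $H$. The other is its convection term. Since the stage lasts $\sqrt\mu$, the energy estimates give

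$$\sup_{[t_1,t_2]}\|v-\mu W\|\le e^{C\kappa}\mu^{3/2},\qquad\int_{t_1}^{t_2}\|v\|_{\mathcal V}^2\,dt\le e^{C\kappa}\mu^2 .$$

We pair the equation with $\phi$ and move all derivatives onto $\phi$. This yields

$$\langle v(t_2),\phi\rangle=\mathfrak c-\mu^{3/2}\langle B_1W,\phi\rangle+O(e^{C\kappa}\mu^2),\tag{4.9}$$

where $\mathfrak c=\langle v(t_1),\phi\rangle-\alpha\mu^{3/2}\langle W,A\phi\rangle$ is not random. Since $\nabla\Phi$ is symmetric, Lemma 4.4(i) and an integration by parts give

$$\langle B_1W,\phi\rangle=-2\int_{\mathcal I}\Theta G\,r\,dr+O(e^{C\kappa-cn^2}).\tag{4.10}$$

*Third stage.* Suppose $J<\alpha^N$. The field $y_d-Y$ is the circular flow driven by the first stage alone, so it is bounded by $e^{C\kappa}\mu$. Since $v=(y-y_d)+(y_d-Y)$, we obtain

$$\|v(t_2)\|^2+\int_{t_2}^T\|v\|^2dt\le4J+e^{C\kappa}\mu^2\le5\alpha^N.$$

Lemma 4.4(ii) now gives $|\langle v(t_2),\phi\rangle|\le e^{C\kappa}\mu^2$. By (4.9) and (4.10), there is a nonrandom number $\mathfrak c'$ such that $J<\alpha^N$ implies

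$$\Big|\int_{\mathcal I}\Theta G\,r\,dr-\mathfrak c'\Big|\le e^{C\kappa-cn^2}.\tag{4.11}$$

*Probability of (4.11).* The integral equals $c_1\sum l^{-4}G_l\xi_l$, where $G_l$ are the sine coefficients of $\chi_2rG$. By Lemma 4.5, this function has $L^2$ norm at least $e^{-C\kappa}$ and $H^1_0$ norm at most $e^{C\kappa}$. Half of its squared $L^2$ norm is therefore carried by the indices $l\le e^{C\kappa}$. Hence $l^{-4}|G_l|\ge e^{-C\kappa}$ for some $l$.

We condition on all variables except this $\xi_l$. The event (4.11) then has probability at most

$$e^{C\kappa-cn^2}=e^{(C\varepsilon-c)n^2}.$$

The constants do not depend on $\varepsilon$. We fix $\varepsilon$ small enough for the preceding steps and so that $C\varepsilon\le c/2$. $\square$

Combining Theorems 3.1 and 4.1 gives the size of the horizon.

**Corollary 4.1.** *Let $a<R<1$ and $S\in\mathcal O\setminus\{S_*\}$. There are $N_0,c,C>0$, depending on $R$ and $S$, such that for each $N\ge N_0$ and all sufficiently small $\alpha$,*

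$$c\,\alpha^{-1/3}\le T_N(\alpha,S)\le C\,\alpha^{-1/3}.$$

## 5 Conclusion

For circular stirrings of bounded impulse that act away from the body, the recovery experiment of [9] cannot be carried to arbitrarily large Reynolds numbers on a fixed horizon with polynomially accurate data. The obstruction lies in the data and is independent of the algorithm. The horizon must grow at least like the cube root of the Reynolds number. With a force near the wall, this growth suffices to distinguish the target from any given admissible body, whereas Stokes flow needs almost the full diffusive time.

Theorem 4.1 distinguishes a body from the target but does not reconstruct it, and its exponent $N$ is not explicit. We do not know whether rotating the wall alone attains the horizon $\alpha^{-1/3}$.
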